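# SETH-tight approximation bounds for the maximum probability shortest path problem with joint and individual chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximum probability shortest path problem of Cheng and Lisser in acyclic digraphs with a fixed number $K$ of resources. The consumptions are independent normal variables with nonnegative means, and an optimal path is assumed to meet the resource limits in expectation. A solution must respect the cost threshold exactly but may exceed the resource limits by a factor $1+\varepsilon$. Under the Strong Exponential Time Hypothesis (SETH), we determine the best exponent of $1/\varepsilon$ in the running time, up to factors polynomial in the input length. If the probability may drop by $O(\varepsilon)$, the exponent is $K+1/2$ for the joint chance constraint and $3K/2$ for individual chance constraints. For $K\ge2$, the individual model is thus harder than the joint model that it relaxes. If the failure probability must be optimal up to a factor $1+\varepsilon$ and an additive term $\exp(-\varepsilon^{-\theta})$, with $0<\theta\le1$, the joint exponent rises to $K+1/2+\theta(K-1)/2$. The upper bounds are unconditional.

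*Keywords:* Stochastic programming; Resource constrained shortest path; Chance constraints; Approximation scheme; Conditional lower bound

## 1. Introduction

The resource constrained shortest path problem is NP-hard, but rounding and dynamic programming give approximation schemes for it [11]. Cheng and Lisser [7] introduced a stochastic version, called SRCSP, in which each arc has a cost and $K$ normally distributed resource consumptions. The goal is a path of bounded cost that meets all resource limits with the largest probability. They solve it by branch-and-bound, using a tangent approximation of the joint chance constraint. They compare this with a relaxation that treats the constraints individually. Neither branch-and-bound method comes with a running time guarantee.

For one resource and no cost threshold, Nikolova et al. [15] gave a quasi-polynomial exact algorithm. Nikolova [14] obtained approximation schemes by replacing the mean–deviation objective with a family of linear ones. Han et al. [10] and Shabtai et al. [17] treated the knapsack problem with one normal chance constraint. For general $K$, one can round all $K$ means and $K$ variances as in the multiobjective schemes of Papadimitriou and Yannakakis [16] and Tsaggouris and Zaroliagis [18]. The running time is then proportional to $\varepsilon^{-2K}$, and we know of no better published bound for the joint problem with $K\ge 2$.

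On the negative side, Abboud et al. [1] proved under SETH that the linear dependence on the budget cannot be improved for one deterministic resource. Doron-Arad et al. [8] and Bringmann et al. [5] gave fine-grained bounds for multidimensional knapsack with exact capacities. Ashvinkumar [2] recently obtained near-linear dependence on the graph size for restricted shortest paths. These results do not show what random consumption adds to the complexity.

This paper shows how far any method for SRCSP can go. We split the resources into $g$ groups and impose one joint chance constraint per group. The two models of [7] are $g=1$ and $g=K$. Under the assumptions of Section 2 and SETH, the optimal exponent of $1/\varepsilon$ is

$$E(\theta)=K+\frac g2+\frac{\theta\,(K-g)}2 ,\qquad 0\le\theta\le1, \tag{1}$$

where $\theta$ measures how small a failure probability has to be resolved. At ordinary precision ($\theta=0$), each resource contributes $1$ to the exponent and each chance constraint contributes $1/2$. For $g=K$, the upper bound also follows by combining the linearization of [14] with rounding. The new results are the lower bounds for all $g$ and $\theta$, and the algorithm for groups of several resources.

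Section 2 states the problem. Section 3 constructs a small graph in which one chance constraint is tight on many paths. Section 4 proves the lower bound and gives the matching algorithm. Section 5 compares the joint and individual models, and Section 6 concludes.

## 2. SRCSP formulation

Let $G=(V,A)$ be a simple acyclic digraph with source $s$ and sink $t$. Arc $e$ has cost $c(e)$ and consumes an amount of resource $k$ that is normal with mean $\mu_k(e)$ and variance $v_k(e)$. The cost threshold is $C$ and the resource limits are $d_1,\dots,d_K$. Arc weights extend to paths by summation. The resources are partitioned into $g$ nonempty groups.

Let $F$ and $f$ be the standard normal distribution function and density. For an $s$–$t$ path $P$ and $b\ge1$, put

$$u_k(P,b)=\frac{b\,d_k-\mu_k(P)}{\sqrt{v_k(P)}},\qquad p(P,b)=\min_{\text{groups } I}\ \prod_{k\in I}F\big(u_k(P,b)\big).$$

The problem is

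$$p^*=\max\{p(P,1): c(P)\le C\}. \tag{2}$$

For $g=1$ this is problem (1)–(3) of [7]. For $g=K$ it is problem (18) of [7].

**Assumptions.** The number $K$ is fixed and all consumptions are independent, as in the experiments of [7]. The data are rational, with $c,\mu_k,v_k\ge0$ and $d_k>0$. Every $s$–$t$ path has $v_k(P)>0$ for all $k$. Finally, as in [7], there is an optimal path $P^*$ with $\mu_k(P^*)\le d_k$ for all $k$.

A path $P$ is an *$(\varepsilon,\alpha)$-solution* if

$$c(P)\le C\quad\text{and}\quad 1-p(P,1+\varepsilon)\le(1+\varepsilon)(1-p^*)+\alpha .$$

We put $\alpha_0=\varepsilon$ and $\alpha_\theta=\exp(-\varepsilon^{-\theta})$ for $0<\theta\le1$. Up to a factor 2 in $\varepsilon$, asking for an $(\varepsilon,\alpha_0)$-solution is the same as asking for $p(P,1+\varepsilon)\ge p^*-\varepsilon$.

The notation $O^*$ hides factors polynomial in the input length and in $\log(1/\varepsilon)$, of a degree that may depend on $K$. Logarithms of normal tail probabilities can be computed to additive error $\varepsilon$ in time $O^*(1)$, using the power series for small arguments and the asymptotic series for large ones. SETH [12] asserts that for every $\delta>0$ there is a $q$ such that $q$-SAT with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

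Both bounds use the function $H(w)=-\ln F(\sqrt w)$.

**Lemma 2.0.1.** *For $w>0$ we have $H'(w)<0$, $H(w)\le e^{-w/2}$ and*

$$\frac12\le\frac{H''(w)}{|H'(w)|}\le\frac12+\frac1w .$$

*For $w\ge1$ we have $\frac23|H'(w)|\le H(w)\le2|H'(w)|$.*

**Proof.** Put $u=\sqrt w$ and $\varrho=f(u)/F(u)$. Then $H'=-\varrho/(2u)$ and $d\varrho/du=-\varrho(u+\varrho)$. Hence

$$\frac{H''}{|H'|}=\frac12+\frac{1+u\varrho}{2w},\qquad 0\le u\varrho\le2uf(u)<1.$$

Also $H(w)\le2(1-F(u))\le e^{-w/2}$. On $[1,\infty)$, the function $|H'|$ decays at a logarithmic rate between $1/2$ and $3/2$. The last claim follows from $H(w)=\int_w^\infty|H'|$. □

## 3. One chance constraint with many tight paths

Consider one resource, and write $L=d_1-\mu_1(P)>0$ and $Q=v_1(P)$. The constraint $p(P,1)\ge F(1)$ reads $Q\le L^2$. Suppose every path has $Q\ge L^2$. Then the constraint selects exactly the paths on the parabola $Q=L^2$. For instance, $B$ parallel routes with weights $(r,r^2)$, $r=1,\dots,B$, give $B$ such paths. We need $B^m$ such paths in a graph with about $B^2$ arcs, with $L$ of order $B^m$.

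The recursive layout below is the one developed for parametric shortest paths by Carstensen [6], Mulmuley and Shah [13], and Gajjar and Radhakrishnan [9]. We use different weights. They put the paths exactly on a parabola and have the smallest possible order of magnitude for fixed $m$. The reduction needs both properties.

**Theorem 3.0.1.** *Let $m\ge1$, $B\ge2$ and $M=(96mB)^m$. One can construct, in time polynomial in its size, a simple layered digraph $\Pi$ with $O(3^mmB^2)$ arcs in which every source–sink path has the same number $\ell\le3^{m+1}$ of arcs. The arcs have integer weights $3M\le L(e)\le5M$ and $0<Q(e)\le25\ell M^2$, some arcs have labels, and the following hold.*

*(a) For each string $r\in\{0,\dots,B-1\}^m$ there is a path $P_r$ with $Q(P_r)=L(P_r)^2$ whose set of labels is $\{(j,r_j):1\le j\le m\}$. The numbers $L(P_r)$ are distinct.*

*(b) Every other source–sink path has $Q\ge L^2+1$.*

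**Proof.** Put $D=mB$ and $\Gamma_j=(24D)^{m-j}$. For $0\le j\le m$ and integers $a$ with $|a|\le\Gamma_j$, we construct a graph $\Pi_j(a)$ whose layers are copies of $\{0,\dots,D\}$. Certain paths from its first layer to its last are called *canonical*, and each of these has a string $(r_1,\dots,r_j)$. We maintain two properties.

1. There is one canonical path for each entry vertex $i$ and each string with $i+\sum_h r_h\le D$, and there are no others. It exits at $i+\sum_hr_h$ and has $L=ai+\sum_hr_h\Gamma_h$ and $Q=L^2$.
2. Every other path has $Q-L^2\ge\Gamma_j^2$.

The graph $\Pi_0(a)$ consists of the arcs $i\to i$ with $L=ai$ and $Q=(ai)^2$. All of them are canonical.

For $j\ge1$, the graph $\Pi_j(a)$ consists of four parts in series:

- $\Pi_{j-1}(2a-2\Gamma_j)$, with both weights multiplied by $1/4$;
- a second copy of this weighted graph, with all arcs reversed;
- arcs $i\to i+r$ for $0\le r<B$ and $i+r\le D$, with label $(j,r)$, $L=0$ and $Q=-\big(\Gamma_j(2i+r)-ai\big)^2$;
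- $\Pi_{j-1}(2\Gamma_j)$, with both weights multiplied by $1/2$.

The new parameters have absolute value at most $4\Gamma_j\le\Gamma_{j-1}$, as required.

A path consists of three subpaths and one arc $e$ of the third part. We read the second subpath backwards. Let $(L_h,Q_h)$, $h=1,2,3$, be the weights of the subpaths before multiplication, and let $(\pi_1,\pi_2,\pi_3)=(\frac14,\frac14,\frac12)$. Then

$$Q-L^2=\sum_h\pi_h(Q_h-L_h^2)+\sum_{h<h'}\pi_h\pi_{h'}(L_h-L_{h'})^2+Q(e),\qquad Q(e)\ge-9D^2\Gamma_j^2 . \tag{3}$$

Call the path canonical if its three subpaths are canonical with the same string. Its own string is that string followed by the digit $r$ of $e$. In this case the second subpath returns to the entry vertex $i$. With $z=\sum_{h<j}r_h\Gamma_h$, we get

$$L_1=L_2=z+(2a-2\Gamma_j)i,\qquad L_3=z+2\Gamma_j(i+r).$$

So $L=z+ai+r\Gamma_j$, and the second sum in (3) equals $(L_3-L_1)^2/4=-Q(e)$. This proves property 1.

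If some subpath is not canonical, the first sum in (3) is at least $\Gamma_{j-1}^2/4=144D^2\Gamma_j^2$. If all three are canonical but two strings differ, the corresponding values $L_h$ differ by at least $\Gamma_{j-1}-8D\Gamma_j=16D\Gamma_j$. The second sum is then at least $16D^2\Gamma_j^2$. This proves property 2.

Now take $\Pi_m(0)$ with source $0$, and join its last layer to a sink by arcs of weight zero. Every path has $\ell=(3^{m+1}+1)/2$ arcs. The weights have denominators dividing $4^m$ and satisfy $|L(e)|\le\Gamma_0$ and $|Q(e)|\le\Gamma_0^2$. Multiply $L$ by $4^m$ and $Q$ by $16^m$. This gives integers bounded by $M$ and $M^2$. Finally, replace $(L(e),Q(e))$ by

$$\big(L(e)+4M,\ \ Q(e)+8\ell M\,L(e)+16\ell M^2\big).$$

This leaves $Q-L^2$ unchanged on every path and gives the stated bounds. □

## 4. SRCSP with joint probabilistic constraints

### 4.1. The lower bound

We use Behrend's construction [3] to check many equalities with one linear equation. This use of it is taken from Abboud et al. [1].

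**Lemma 4.1.1** ([3]). *Fix $T\ge2$. In time $B^{1+o(1)}$ one can compute an injection $\beta$ from $\{0,\dots,B-1\}$ to the nonnegative integers up to $B^{1+o(1)}$ such that $\sum_{i<T}\beta(r_i)=(T-1)\beta(r_T)$ holds only if $r_1=\dots=r_T$.*

**Proof.** Let $n=\lceil\sqrt{\log B}\rceil+2$ and $h=\lceil(nB)^{1/(n-2)}\rceil$. At least $h^{n-2}/n\ge B$ vectors of $\{0,\dots,h-1\}^n$ have a common Euclidean norm. Read them as numbers in base $Th$. These are less than $(Th)^n=B^{1+o(1)}$. The equation involves no carries, and a point of a sphere is an average of points of that sphere only if they all coincide. □

**Theorem 4.1.2.** *Assume SETH. Fix $K$, a partition into $g$ groups, $\theta\in[0,1]$ and $\delta>0$. No algorithm finds an $(\varepsilon,\alpha_\theta)$-solution of (2), for all $\varepsilon\in(0,1)$ and all instances satisfying the assumptions, in time $O^*(\varepsilon^{-E(\theta)+\delta})$.*

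**Proof.** Write $E=E(\theta)$ and assume $\delta<1$. Let $\Phi$ be a formula with $N$ variables and at most $q$ literals per clause. Let $m$ be a large constant, chosen in Step 6, and put $m'=\lfloor\theta m\rfloor$. Asymptotic notation refers to $N\to\infty$ with $K,q,m$ fixed.

*Step 1: blocks and parameters.* In each group choose one resource as the *leader*, and call the others *followers*. Give every resource $m$ *parabola blocks*. In addition, give every leader $2m$ *register blocks* and every follower $m+m'$ register blocks. The total number $n_0$ of blocks satisfies

$$2mE-K\le n_0\le2mE .$$

Distribute the variables evenly among the blocks, adding dummy variables as needed. An assignment to one block is then a value in $\{0,\dots,B-1\}$, where $B=2^{\lceil N/n_0\rceil}$.

A *stage* is a set of $q$ blocks. Number the stages $1,\dots,T$, where $T=\binom{n_0}q\ge2$. The variables of each clause lie within some stage. Put

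$$\varepsilon=B^{-2m-1},\qquad Z=2B^{2m'},\qquad R=H(Z).$$

We have $\alpha_\theta=O(\varepsilon R)$. For $\theta=0$ this is clear. For $\theta>0$ it holds because $R\ge H(1)e^{-3Z/2}$ by Lemma 2.0.1, while $Z=o(\varepsilon^{-\theta})$.

For each group $I$, compute by bisection a rational number $Z_I$ with

$$(1-\varepsilon)R\le|I|\,H(Z_I)\le R .$$

Lemma 2.0.1 gives $Z\le Z_I\le Z+O(1)$.

*Step 2: registers.* Take $\beta$ from Lemma 4.1.1 and put $U=T\max\beta+1=B^{1+o(1)}$. A *slot* is a pair consisting of a stage and any register block. Let $J$ be the number of slots. A path will choose one value in each slot.

Consider the slot of stage $i$ and register block number $j=0,1,\dots$ of resource $k$. If the value $r$ is chosen there, the *contribution* of the slot is

$$y=U^j\beta(r)\ \text{ if } i<T,\qquad y=-(T-1)U^j\beta(r)\ \text{ if } i=T.$$

Let $X_k$ be the sum of the contributions over all register blocks of $k$ and all stages. For each $j$, the total coefficient of $U^j$ has absolute value less than $U$. Hence $X_k=0$ if and only if each register block of $k$ receives the same value in all stages.

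Put $\sigma_1=1/(2JU^{m+m'})$ and $\sigma_2=1/(2JU^{2m})$. The choice made in a slot defines multipliers $\omega_1,\dots,\omega_K$. They equal $1$ except in two cases:

- if the block belongs to a leader $l$, then $\omega_l=1+J\sigma_2y$;
- if it belongs to a follower $k$ with leader $l$, then $\omega_k=1+J\sigma_1y$ and $\omega_l=1-J\sigma_1y$.

All multipliers lie in $[\frac12,\frac32]$. Write the sum of $\omega_k$ over all slots as $\Omega_k=J(1+W_k)$. Then $|W_k|\le\frac12$, and

$$W_k=\sigma_1X_k\ \text{ for a follower }k,\qquad\sum_{k\in I}W_k=\sigma_2X_l\ \text{ for a group $I$ with leader }l. \tag{4}$$

*Step 3: the graph.* The stages are placed in series. A stage has one parallel route for each assignment to its $q$ blocks that satisfies all clauses lying within the stage. If there is no such assignment, $\Phi$ is unsatisfiable and we stop.

A route passes through the slots of its stage in series. A slot has one parallel branch for each value of its block. If that block belongs to the stage, only the value assigned by the route is offered.

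A branch consists of an initial arc followed by $K$ copies of $\Pi$ in series, one for each resource. If the $j$th parabola block of resource $k$ belongs to the stage, we delete from the copy for $k$ all arcs labelled $(j,r)$ with $r$ different from the value assigned by the route.

An arc $e$ in a copy for resource $k\in I$ has

$$\mu_k(e)=8M-\omega_kL(e),\qquad v_k(e)=J\omega_kQ(e)/Z_I ,$$

where $\omega_k$ is the multiplier of its branch. All other means and variances are zero, and $d_k=8M\ell J$.

In a slot whose block belongs to a leader, the initial arc of a branch costs $U^{2m}+y\ge0$. All other costs are zero. Let $C$ be $U^{2m}$ times the number of these slots. Then

$$c(P)\le C\iff\sum_{\text{leaders } l}X_l\le0. \tag{5}$$

The graph has $O(B^{q+3})$ arcs, and all numbers have $O(N)$ bits.

*Step 4: the value of a path.* Fix a path $P$ and a resource $k\in I$. The path crosses $J$ copies of $\Pi$ for $k$. Let $(L_h,Q_h)$ be its weights in these copies and let $\omega^{h}$ be their multipliers. Put $\bar L=\sum_h\omega^hL_h$ and $\bar Q=\sum_h\omega^hQ_h$. Then

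$$d_k-\mu_k(P)=\bar L\ge\tfrac3{16}d_k,\qquad u_k(P,1)^2=\frac{Z_I\bar L^2}{J\bar Q}.$$

In particular, every path meets the limits in expectation. Moreover,

$$\Omega_k\bar Q-\bar L^2=\Omega_k\sum_h\omega^h(Q_h-L_h^2)+\sum_{h<h'}\omega^h\omega^{h'}(L_h-L_{h'})^2 . \tag{6}$$

Put $\chi_k=0$ if $P$ follows the same path $P_r$ in all $J$ copies, and $\chi_k=1$ otherwise. By Theorem 3.0.1, expression (6) is zero when $\chi_k=0$ and at least $1/4$ when $\chi_k=1$. Bounding $\Omega_k\bar Q$ by Theorem 3.0.1 and putting $\zeta=(15J\ell M)^{-2}=\Theta(B^{-2m})$, we obtain

$$u_k(P,1)^2\le Z_I(1+W_k)(1-\zeta\chi_k),$$

with equality when $\chi_k=0$.

Raising the limits by the factor $1+\varepsilon$ multiplies $u_k^2$ by at most $(1+6\varepsilon)^2\le1+13\varepsilon$. Hence

$$u_k(P,1+\varepsilon)^2\le Z_I+x_k,\qquad x_k:=Z_I\big(W_k-\zeta\chi_k/2+20\varepsilon\big). \tag{7}$$

*Step 5: solutions encode satisfying assignments.* Suppose $\Phi$ is satisfiable. A satisfying assignment gives a path with all $X_k=\chi_k=0$. This path has cost $C$ and $u_k(P,1)^2=Z_I$ for $k\in I$. Thus $p^*\ge e^{-R}$, and the instance satisfies the assumptions.

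Let $P$ be any $(\varepsilon,\alpha_\theta)$-solution. Since $R\le1$ and $\alpha_\theta=O(\varepsilon R)$, every group satisfies

$$\sum_{k\in I}H(Z_I+x_k)\le(1+O(\varepsilon))\,|I|\,H(Z_I). \tag{8}$$

For $|x|\le1$, Lemma 2.0.1 gives $H''(Z_I+x)\ge\frac12e^{-3/2}|H'(Z_I)|$. By convexity, for all $x>-Z_I$,

$$H(Z_I+x)\ge H(Z_I)+|H'(Z_I)|\Big(-x+\tfrac1{20}\min\{x^2,1\}\Big).$$

Insert this in (8), use $H(Z_I)\le2|H'(Z_I)|$ and (4), and divide by $Z_I|H'(Z_I)|$. For the group $I$ with leader $l$, this gives

$$-\sigma_2X_l+\frac\zeta2\sum_{k\in I}\chi_k+\frac1{20Z_I}\sum_{k\in I}\min\{x_k^2,1\}\le O(\varepsilon). \tag{9}$$

We draw three conclusions for large $N$.

- Since $\varepsilon=o(\sigma_2)$ and $X_l$ is an integer, (9) gives $X_l\ge0$ for every leader. By (5), every leader has $X_l=0$.
- Since $\varepsilon=o(\zeta)$, (9) now gives $\chi_k=0$ for every $k$.
- Since $Z\varepsilon=o(1)$, (9) gives $|x_k|=O(\sqrt{Z\varepsilon})$. By (7), $|W_k|=O(\sqrt{\varepsilon/Z})=O(B^{-m-m'-1/2})=o(\sigma_1)$. By (4), every follower has $X_k=0$.

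So $P$ gives each block a single value throughout the graph. The resulting assignment agrees with the route of $P$ in every stage, and therefore satisfies $\Phi$.

*Step 6: running time.* Suppose the algorithm exists. Run it on this instance, stop it when its time bound is reached, and test whether its output encodes a satisfying assignment. By Step 5, this decides $\Phi$.

For a constant $c_0$ independent of $q$ and $m$, the total time is $O(B^e)$ with

$$e=c_0(q+4)+(2m+1)(E-\delta)\le n_0+K+E+c_0(q+4)-2m\delta .$$

Choose $m$ so large that $e\le n_0-m\delta$. Then $e\le n_0(1-\delta/(2E))$. So $q$-SAT is decided in time $O(2^{(1-\delta/(2E))N})$ for every $q$, contradicting SETH. □

### 4.2. A matching approximation scheme

The algorithm rests on the identity

$$2\lambda S-\lambda^2v=\frac{S^2}v-v\Big(\lambda-\frac Sv\Big)^2 . \tag{10}$$

After guessing $\lambda$, it replaces $u_k^2$ by a lower bound that is linear in the path, in the spirit of [14]. It remains to minimize sums of the convex function $H$. The next lemma does this on a grid that is fine in only one coordinate per sum. Its coordinate-by-coordinate use of lower envelopes of parabolas is borrowed from distance transforms [4].

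Put $\kappa=16K$ and $\gamma=1/(8\kappa)$.

**Lemma 4.2.1.** *Consider a layered digraph in which every $s$–$t$ path has $n$ arcs, with costs $c$ and rational weights $a_1,\dots,a_K$. Suppose $|a_k(e)|\le4\eta_k/\varepsilon$, where $\eta_k\ge\varepsilon$ is a power of two. Let the indices be partitioned into teams, each consisting of one leader and its followers. For each follower $k$ with leader $l$, suppose $\eta_k\le1$, and let a power of two $\hat\rho_k\in[\eta_l,1]$ be given. In time*

$$O^*\Big(\prod_{\text{leaders}}\frac1\varepsilon\ \prod_{\text{followers }k}\frac{\sqrt{\eta_k}}\varepsilon\Big)$$

*one can list a family of paths with the following property. For every path $P^*$ and all real numbers $\rho_k\in[0,\hat\rho_k]$, the family contains a path $P$ with $c(P)\le c(P^*)$ whose differences $\Delta_k=a_k(P)-a_k(P^*)$ satisfy:*

*(a) $|\Delta_k|\le\gamma$ for every follower $k$;*

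*(b) for every leader $l$, with sums taken over its followers,*

$$\Delta_l+\sum_k\big(\rho_k\Delta_k+\kappa\hat\rho_k\Delta_k^2\big)\le\frac18\Big(\eta_l+\sum_k\hat\rho_k\eta_k\Big).$$

**Proof.** Let $\nu$ be the least power of two with $\nu\ge3n/\gamma$. For a leader $l$, put $h_l=\eta_l/(4\nu^2)$. For each of its followers $k$, let $\delta_k$ be the least power of two with

$$\delta_k^2\ge\max\{\eta_k,\eta_l/\hat\rho_k\}/(4\nu^2).$$

Then $\delta_k\le1/(2\nu)$ and $\hat\rho_k\delta_k^2\le(\hat\rho_k\eta_k+\eta_l)/\nu^2$. Also, $\nu\hat\rho_k\delta_k^2$ is an integer multiple of $h_l$.

*Runs.* A state has a coordinate $y_l\in h_l\mathbb Z$ for each leader and a coordinate $x_k\in\delta_k\mathbb Z$ for each follower. A *run* follows a path from $s$, starting in the zero state. On an arc $e$, each $y_l$ first increases by $a_l(e)$, rounded up to a multiple of $h_l$. Then each follower in turn moves from $x_k$ to a grid point $\tilde x_k$, with *deviation*

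$$D=x_k+a_k(e)-\tilde x_k .$$

The move is allowed if $x_k+a_k(e)$ and $\tilde x_k$ lie in the same or adjacent intervals of the form $[j/\nu,(j+1)/\nu)$. Thus every move with $|D|\le1/\nu$ is allowed, and every allowed move has $|D|\le2/\nu$.

The move adds a charge to the coordinate $y_l$ of the follower's leader. Write $a_k(e)=a'+a''$ with $a'\in\delta_k\mathbb Z$ and $0\le a''<\delta_k$. Then

$$\nu\hat\rho_kD^2=\nu\hat\rho_k(x_k+a'-\tilde x_k)^2+2\nu\hat\rho_ka''x_k+\nu\hat\rho_ka''(a''+2a'-2\tilde x_k).$$

The first term is a multiple of $h_l$. The charge is obtained by rounding each of the other two terms up to a multiple of $h_l$. It exceeds $\nu\hat\rho_kD^2$ by less than $2h_l$.

*The table.* Over all runs, $y_l$ ranges over $O^*(1/\varepsilon)$ grid points and $x_k$ over $O^*(\sqrt{\eta_k}/\varepsilon)$ grid points. For every vertex and every state $(x,y)$ in these ranges, we store a cheapest run that reaches the vertex in a state $(x,y')$ with $y'\le y$. The family consists of the paths stored at $t$. To obtain the time bound, it suffices to perform the move of one follower on one arc in time $O^*(\text{table size})$.

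Fix all coordinates other than $x_k$ and $y_l$. Fix also an interval for $x_k+a_k(e)$ and one of the three allowed intervals for $\tilde x_k$. Each source entry $(x_k,y_l)$ defines a function of $\tilde x_k$, namely $y_l$ plus the charge. These functions take values in $h_l\mathbb Z$, and any two of them differ by an affine function.

Process the entries in order of nondecreasing cost, and keep the pointwise minimum of their functions in an array. This minimum minus a new function is concave. So the points where the new function is smaller form an interval, which binary search locates. At each such point, lower the minimum and assign the current run to the target entries that have just become reachable. Each update lowers the minimum by at least $h_l$, so each $\tilde x_k$ is updated $O^*(1/\varepsilon)$ times. This proves the time bound.

*The guarantee.* Given $P^*$ and the numbers $\rho_k$, put $\xi_k=\rho_k/(2\nu\hat\rho_k)\le1/(2\nu)$. Let $P_i^*$ consist of the first $i$ arcs of $P^*$. Consider the run along $P^*$ in which $x_k$, after $i$ arcs, is a grid point nearest to $a_k(P_i^*)-i\xi_k$. Its deviations $D_i$ satisfy $|D_i-\xi_k|\le\delta_k$, so all its moves are allowed.

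Let $(x,y)$ be its final state. Since $\sum_iD_i=a_k(P^*)-x_k$,

$$\sum_iD_i^2\le\frac{(a_k(P^*)-x_k)^2}n+n\delta_k^2 .$$

Let $P$ be the path stored at $t$ for $(x,y)$. Then $c(P)\le c(P^*)$. The deviations of its run sum to $a_k(P)-x_k$, so $|\Delta_k|\le3n/\nu\le\gamma$. This is (a).

Apply the Cauchy–Schwarz inequality to the run of $P$, and the bound above to the run of $P^*$:

$$a_l(P)+\sum_k\frac{\nu\hat\rho_k}n(a_k(P)-x_k)^2\ \le\ y_l\ \le\ a_l(P^*)+\sum_k\frac{\nu\hat\rho_k}n(a_k(P^*)-x_k)^2+\sum_kn\nu\hat\rho_k\delta_k^2+2Knh_l .$$

Since $a_k(P^*)-x_k$ is within $\delta_k/2$ of $n\xi_k$,

$$(a_k(P)-x_k)^2-(a_k(P^*)-x_k)^2\ge2n\xi_k\Delta_k+\tfrac12\Delta_k^2-\tfrac12\delta_k^2 .$$

Therefore

$$\Delta_l+\sum_k\Big(\rho_k\Delta_k+\frac\nu{2n}\hat\rho_k\Delta_k^2\Big)\le\sum_k2n\nu\hat\rho_k\delta_k^2+2Knh_l\le\frac{3Kn}\nu\Big(\eta_l+\sum_k\hat\rho_k\eta_k\Big).$$

As $\nu\ge24\kappa n$, this implies (b). □

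We can now state the algorithm. It takes a parameter $\Lambda\in[1,\infty]$. Scale the data so that every $d_k=1$, and let $\varepsilon\le1/4$ be a power of two. Make the graph layered by subdividing arcs, giving the added arcs zero weights. Put $\Lambda'=\lceil2\Lambda+2\ln(2K)\rceil$.

**Algorithm 1.**

- *Guessing:* For each $k$, enumerate a power of two $\hat S_k\in[\varepsilon,2]$ and a number $\lambda_k=2^i(1+j/n_k)$ with $\lambda_k\hat S_k\le4\Lambda'$. Here $n_k=\lceil2(\hat S_k/\varepsilon)^{1/2}\rceil$, $0\le j<n_k$, and $|i|$ is bounded by a sufficiently large polynomial in the input length and $\log(1/\varepsilon)$.
- *Weights:* Delete every arc that has $\mu_k(e)>1$ or $\lambda_kv_k(e)>2$ for some $k$. Let $\tau_k$ be the largest power of two not exceeding $\min\{1,\lambda_k\hat S_k/2\}$. Let $\eta_k$ be the least power of two that is at least $\varepsilon\lambda_k/\tau_k$. Put
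$$a_k(e)=\big(2\lambda_k\mu_k(e)+\lambda_k^2v_k(e)\big)/\tau_k .$$
- *Teams:* Each resource with $\eta_k>\gamma$ forms a team by itself. In each group, the remaining resources, if any, form one team. Enumerate its leader $l$ and the powers of two $\hat\rho_k\in[\eta_l,1]$, and apply Lemma 4.2.1.
- *Output:* Among all listed paths of cost at most $C$, return one that minimizes $1-p(P,1+2\varepsilon)$, evaluated to within a factor $1+\varepsilon$.

**Theorem 4.2.2.** *Under the assumptions of Section 2, an $(\varepsilon,e^{-\Lambda})$-solution of (2) can be found deterministically in time*

$$O^*\Big(\varepsilon^{-(K+g/2)}\,\min\{\Lambda,1/\varepsilon\}^{(K-g)/2}\Big).$$

*In particular, an $(\varepsilon,\alpha_\theta)$-solution can be found in time $O^*(\varepsilon^{-E(\theta)})$ for every $\theta\in[0,1]$.*

**Proof.** Write $\alpha=e^{-\Lambda}$. We show that Algorithm 1 returns a $(3\varepsilon,\alpha)$-solution. The theorem then follows by rescaling $\varepsilon$.

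*Running time.* Since $\tau_k\le\lambda_k$, we have $\eta_k\ge\varepsilon$. Also $0\le a_k(e)\le4\lambda_k/\tau_k\le4\eta_k/\varepsilon$, so Lemma 4.2.1 applies. From $\tau_k\ge\frac14\min\{1,\lambda_k\hat S_k\}$ we get

$$\eta_k\hat S_k/\varepsilon\le8\max\{1,\lambda_k\hat S_k\}\le32\Lambda'. \tag{11}$$

Put $\Lambda_*=\min\{\Lambda,1/\varepsilon\}$. For fixed $\hat S_k$ there are $O^*((\hat S_k/\varepsilon)^{1/2})$ choices of $\lambda_k$. All other guesses contribute a factor $O^*(1)$. For each resource, multiply its number of choices by its factor in Lemma 4.2.1.

- If $\eta_k>\gamma$, then (11) and $\hat S_k\le2$ give $\hat S_k/\varepsilon=O(\Lambda_*)$. The product is $O^*(\varepsilon^{-1}\Lambda_*^{1/2})$.
- For a follower, the product is $O^*(\varepsilon^{-1}(\eta_k\hat S_k/\varepsilon)^{1/2})$. By (11) and $\eta_k\hat S_k\le2$, this is again $O^*(\varepsilon^{-1}\Lambda_*^{1/2})$.
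- For a leader with $\eta_k\le\gamma$, the product is $O^*(\varepsilon^{-3/2})$. There are at most $g$ such leaders.

Since $\varepsilon^{-1}\Lambda_*^{1/2}\le\varepsilon^{-3/2}$, the total time is $O^*\big(\varepsilon^{-3g/2}(\varepsilon^{-1}\Lambda_*^{1/2})^{K-g}\big)$, as claimed.

*The right guess.* Let $P^*$ be the optimal path from the assumptions. Fix $k$, and put $S=1+\varepsilon-\mu_k(P^*)\in[\varepsilon,2]$ and $v=v_k(P^*)$. Take $\hat S_k\in[S,2S)$, and write $w_k=2\lambda_kS-\lambda_k^2v$.

If $S^2/v\le2\Lambda'$, let $\lambda_k$ be the largest grid value not exceeding $S/v$. Then $(1-\lambda_kv/S)^2\le\varepsilon/S$, and (10) gives

$$w_k\ge\frac{S^2}v\Big(1-\frac\varepsilon S\Big)\ge\frac{(S-\varepsilon)^2}v=u_k(P^*,1)^2 .$$

Otherwise, let $\lambda_k$ be a power of two with $\Lambda'\le\lambda_kS\le2\Lambda'$. Then $\lambda_k\le S/v$, so $w_k\ge\lambda_kS\ge\Lambda'$ and $H(w_k)\le\alpha/(2K)$.

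In both cases the guess is enumerated and no arc of $P^*$ is deleted. Moreover, $\tau_k\le\min\{1,w_k\}$ and

$$H(w_k)\le-\ln F(u_k(P^*,1))+\frac\alpha{2K}. \tag{12}$$

For $z\le1/4$, define the increasing convex function

$$\psi_k(z)=H(w_k-\tau_kz)-H(w_k),$$

and put $r_k=\psi_k'(0)$. On $[-\frac14,\frac14]$, Lemma 2.0.1 gives $\psi_k''\le2\psi_k'$, and hence $\psi_k''\le4r_k$. Thus

$$\psi_k(z)\le r_k(z+2z^2)\qquad(|z|\le\tfrac14). \tag{13}$$

In each team, choose as leader a member $l$ with the largest $r_l$. For its followers put $\rho_k=r_k/r_l$, and let $\hat\rho_k$ be the least power of two that is at least $\max\{\rho_k,\eta_l\}$. Let $P$ be the path given by Lemma 4.2.1, and put $z_k=\Delta_k-\eta_k$.

*Each team does at least as well as on $P^*$.* We claim that every $z_k\le1/4$, and that $\sum\psi_k(z_k)\le0$ over each team. For a team without followers, (b) gives $z_l\le0$, which proves the claim.

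For any other team, define sums over the followers by

$$Y_1=\sum_k\rho_kz_k,\qquad Y_2=\sum_k\rho_kz_k^2 .$$

By (a), $|z_k|\le2\gamma$ for each follower. Hence $Y_2\le4K\gamma^2$, and by the Cauchy–Schwarz inequality $Y_1^2\le KY_2$. We also have

$$\Delta_k^2\ge\tfrac12z_k^2-\eta_k^2,\qquad\kappa\eta_k\le\tfrac18,\qquad\sum_k\hat\rho_k\eta_k\le2\sum_k\rho_k\eta_k+\eta_l .$$

Substituting these inequalities in (b) gives

$$z_l+Y_1+\frac\kappa2Y_2\le-\eta_l-\sum_k\rho_k\eta_k+\frac{\eta_l}8+\frac14\sum_k\hat\rho_k\eta_k\le0 .$$

So $z_l\le\bar z:=-Y_1-\kappa Y_2/2$. Furthermore,

$$\bar z^2\le2Y_1^2+\tfrac12\kappa^2Y_2^2\le3KY_2\le\tfrac1{16}.$$

By (13) and the monotonicity of $\psi_l$,

$$\psi_l(z_l)+\sum_k\psi_k(z_k)\le r_l\big(\bar z+2\bar z^2+Y_1+2Y_2\big)\le r_lY_2\,(-8K+6K+2)\le0 .$$

This proves the claim.

*Conclusion.* Since $2\varepsilon\lambda_k\ge\tau_k\eta_k$,

$$2\lambda_k\big(1+2\varepsilon-\mu_k(P)\big)-\lambda_k^2v_k(P)=w_k-\tau_k\Delta_k+2\varepsilon\lambda_k\ge w_k-\tau_kz_k>0 .$$

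Thus $u_k(P,1+2\varepsilon)>0$, and (10) gives

$$-\ln F(u_k(P,1+2\varepsilon))\le H(w_k)+\psi_k(z_k).$$

Each group is a union of teams. Summing over a group and using the claim and (12), we obtain

$$1-p(P,1+2\varepsilon)\le1-p^*+\alpha/2 .$$

Also $c(P)\le C$. The final selection loses at most a factor $(1+\varepsilon)^2\le\min\{1+3\varepsilon,2\}$, so the output is a $(3\varepsilon,\alpha)$-solution.

For the last statement of the theorem, take $\Lambda=\lceil\ln(1/\varepsilon)\rceil$ if $\theta=0$, and $\Lambda=\lceil\varepsilon^{-\theta}\rceil$ otherwise. □

## 5. Comparison with the individual relaxation

We now specialize Theorems 4.1.2 and 4.2.2 to the two models of [7]. Note that an $(\varepsilon,0)$-solution is also an $(\varepsilon,\alpha_1)$-solution, and that $\Lambda=\infty$ is allowed in Theorem 4.2.2.

**Corollary 5.0.1.** *Under the assumptions of Section 2, an $(\varepsilon,\alpha)$-solution can be found in time $O^*(\varepsilon^{-E})$ with $E$ as in Table 1. Under SETH, no entry can be decreased.*

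**Table 1.** Optimal exponents of $1/\varepsilon$.

| Additive tolerance $\alpha$ | Joint model ($g=1$) | Individual model ($g=K$) |
|---|---|---|
| $\varepsilon$ | $K+\frac12$ | $\frac{3K}2$ |
| $\exp(-\varepsilon^{-\theta})$, $0<\theta\le1$ | $K+\frac12+\frac{\theta(K-1)}2$ | $\frac{3K}2$ |
| $0$ | $\frac{3K}2$ | $\frac{3K}2$ |

For $K=10$, the value used in the experiments of [7], the first row gives $10.5$ and $15$. Rounding all means and variances gives $20$.

The gap arises because a joint constraint lets the resources trade risk. An error in one resource can be offset in another, so only a second-order error remains. Individual constraints allow no such exchange. When the failure probability is extremely small, the worst resource dominates the joint constraint, and the two exponents meet.

The corollary concerns the 0–1 problems. It does not apply to the continuous relaxation (20) of [7], which is solved there by binary search.

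## 6. Conclusions

For a fixed number of independent normal resources, under the assumptions of Section 2, formula (1) gives the optimal exponent of $1/\varepsilon$ for the maximum probability shortest path problem. The lower bound is conditional on SETH. It applies to every algorithm, including branch-and-bound with any relaxation, and it remains valid when general covariance matrices are allowed.

The upper bound needs independence between arcs. Its polynomial factor has a degree that grows with $K$, and we make no claim about its practical performance. Finding the best joint dependence on the graph size and on $\varepsilon$ remains open.
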